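# The Cost of Learning Spill and Recapture from Sales in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who manages a network under the general attraction model (GAM) usually observes only her own sales. She does not know the attraction values, the size of each market, or how much of the demand for a closed product is recaptured. We study how much revenue this ignorance must cost.

We consider $T$ periods and $L$ independently controlled market segments, each using at most $m$ resources. Demand is stationary, any set of products may be offered, and market shares are bounded away from one. The coefficients that govern recapture in a segment are bounded and are known affine functions of $d$ unknown parameters. The attraction values are otherwise arbitrary.

We give a policy that uses sales data alone, never exceeds capacity, and earns the value of the sales based linear program up to a loss of
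$$O\big(L\,[(d+m)\sqrt T+md^3]\log (LT)\big).$$
The number of products does not appear. We also show that every policy loses $\Omega(Ld\sqrt T)$ in the worst case when $T\ge d^2$. For fixed $m$ and $T\ge d^4$, the minimax regret is therefore $Ld\sqrt T$ up to one logarithmic factor. The case $d=1$ covers the parsimonious GAM with unknown market share and unknown spill rate. The policy runs in polynomial time when $d$ and $m$ are fixed.

## 1 Introduction

When a seller closes a product, some of its customers buy another of her products and the others leave. Gallego, Ratliff and Shebalov [12] introduced the general attraction model (GAM) to let this split between recapture and spill vary by product. Its extreme cases are the independent demand model and the basic attraction model (BAM), which includes the multinomial logit. They also showed that the deterministic network problem under the GAM reduces to a small sales based linear program (SBLP).

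Using the SBLP requires parameter values, and this raises two difficulties. The first is that customers who do not buy are rarely observed. Extending the method of Vulcano, van Ryzin and Ratliff [17], the authors of [12] estimated the GAM with the market share given. With the share unknown their estimates were badly biased, and they left this case open. Later work on unobserved no-purchases includes Abdallah and Vulcano [1] and Xiong, Talluri and Wang [18]. The second difficulty is that there are two parameters per product, while many products sell rarely.

The literature on learning while selling has concentrated on the BAM with observed arrivals, where the law of recapture is known in advance. With $n$ products, Agrawal et al. [2] obtained regret $\tilde O(\sqrt{nT})$, and Chen and Wang [8] showed that this is necessary under a cardinality constraint. Without constraints on offer sets or capacities, Chen, Wang and Zhou [9] obtained $O(\sqrt T)$ for every $n$. Capacities were added by Cheung and Simchi-Levi [10], Miao, Wang and Zhang [15], and Aznag, Goyal and Perivier [3]. Their bounds grow at least as fast as $\sqrt{nT}$. They allow restricted offer sets, which we do not, and for the BAM with a separate inventory for each product the bound of [3] is better than ours. Our interest is in networks where many products share the resources of a segment and recapture is unknown.

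We show that the cost of learning is then governed by the dimension $d$ of the model for spill, and not by the number of products. Theorem 1 gives the upper bound stated in the abstract, and Theorem 2 shows that its linear dependence on $d$ is necessary. To our knowledge, no earlier bound that is independent of the number of products allows unknown recapture on a capacitated network.

The main idea is to turn the generalized Luce axiom of [12] into a test. Two periods with nested offer sets give a statistic that is affine in the spill parameters. At the true parameters it has mean zero, whatever the attraction values and the market size. We choose the two sets so that the evidence from this test pays for the revenue lost by not knowing the parameters (Lemma 3).

Several other ingredients are borrowed. Revenue targets are used as in [9], and bid prices follow dual descent as in [4]. Our exponential weights use the one-sided importance weighting of [7], the implicit exploration of [14], and the influence function of [6]. The covariance normalization and its bonus come from linear bandits [11, 5], and the trace calculation behind it is related to the information ratio of [16].

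In §2 we describe what sales reveal about the GAM. The network problem and the theorems are in §3, the policy is in §4, and our conclusions are in §5. Proofs are in the Appendix.

## 2 The General Attraction Model as Seen in Sales Data

Consider one segment with product set $N$. In each period a customer arrives with probability $\lambda$. When $S\subset N$ is offered, she buys $j\in S$ with probability
$$\frac{v_j}{v_0+w(N\setminus S)+v(S)},\qquad 0\le w_j\le v_j,$$
where $v(S)=\sum_{j\in S}v_j$, and likewise for other vectors. Let $\theta_j=w_j/v_j$, and put
$$a_j=\frac{\lambda v_j}{v_0+w(N)},\qquad \kappa_j=\frac{1-\theta_j}{\lambda}.$$
The probability that $j\in S$ is sold in a period is then
$$x_j(S)=a_j\tau(S),\qquad \tau(S)=\frac1{1+\sum_{i\in S}\kappa_ia_i}. \tag{1}$$
We call $\kappa_j$ the *recapture coefficient* of $j$.

Sales do not determine the market share. Let $\bar x=\sum_jx_j(N)$, and take any $\lambda'\in(\bar x,1]$ with $\lambda'\max_j\kappa_j\le1$. The values
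$$v_j=a_j/\lambda',\qquad w_j=(1-\lambda'\kappa_j)v_j,\qquad v_0=1-w(N)$$
define a GAM with the same $a$ and $\kappa$, and with share $\bar x/\lambda'$. For instance, Example 3 of [12] has arrival rate 50, $\theta=0.2$ and share $0.70$. It has exactly the same sales rates as a BAM with arrival rate 62.5 and share $0.56$. This accounts for the finding in [12] that biased parameters can fit demand well. It also suggests judging a method by the revenue it earns.

### 2.1 Assumptions and Examples

The seller knows constants $\Gamma,K\ge1$ for which the following hold in every segment.

- **Assumption 1.** $\tau(N)\ge1/\Gamma$. This holds whenever the market share $v(N)/(v_0+v(N))$ is at most $1-1/\Gamma$.
- **Assumption 2.** The seller knows a compact convex set $\Omega\subset\mathbb R^d$, $d\ge1$, and affine maps $\kappa_j(\omega)=\kappa_j^0+\phi_j\cdot\omega$ from $\Omega$ to $[0,K]$. There is an unknown $\omega^*\in\Omega$ with $\kappa_j=\kappa_j(\omega^*)$ for all $j$.

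Different segments may have different sets, maps and parameters. Assumption 1 gives $1/\Gamma\le\tau(S)\le1$ for all $S$. It also gives $a(N)\le\Gamma$, because $\sum_jx_j(N)\le1$.

In the following examples $\lambda$ is unknown, except that $\lambda\ge1/K$.

**Example 1.** In the parsimonious GAM of [12], $\theta_j=\theta$ for all $j$, with $\theta$ unknown. All products have the same coefficient, so $d=1$. The BAM with unknown share is included.

**Example 2.** If $\theta_j$ depends only on which of $d$ fare families contains $j$, the dimension is $d$, however many products there are.

**Example 3.** The unrestricted GAM has $d=|N|$ and $\Omega=[0,K]^N$.

### 2.2 Two Consequences of the Model

For margins $q_j$, let $R(S)=\sum_{j\in S}q_jx_j(S)$. By (1), every $\beta$ satisfies
$$R(S)-\beta=\tau(S)\Big[\sum_{j\in S}a_j(q_j-\beta\kappa_j)-\beta\Big]. \tag{2}$$
Call $\beta\ge0$ *attainable* if $\sum_ja_j(q_j-\beta\kappa_j)^+\ge\beta$. In that case $\{j:q_j>\beta\kappa_j\}$ earns at least $\beta$. This is the sorting rule of [12, §6], and it does not involve the $a_j$.

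The second consequence is a testable form of Axiom 1′ of [12]. We write $0$ for the outcome "no sale".

**Lemma 1.** *Let $X\subset S$, and let $f$ take values in $[0,1]$ and vanish outside $S\setminus X$. Offer $S$ in one period and $S\setminus X$ in another, with outcomes $J$ and $J'$. Define*
$$Z(\omega)=f(J')\big(1-\kappa_J(\omega)\mathbf 1\{J\in X\}\big)-f(J).$$
*Then $|Z(\omega)|\le K$ for $\omega\in\Omega$, and*
$$E\,Z(\omega)=E f(J')\sum_{j\in X}x_j(S)\big(\kappa_j-\kappa_j(\omega)\big).$$
*In particular, $E\,Z(\omega^*)=0$.*

## 3 Revenue Management over a Network with Unknown Demand

There are $L$ segments with disjoint product sets $N_l$. Product $j$ has a known fare $p_j\in[0,1]$ and consumes the resources indicated by a known 0–1 vector $A_j$. Resource $i$ has capacity $c_i\ge0$. The products of any one segment use at most $m\ge1$ resources altogether. The total number of resources is unrestricted.

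In each of $T\ge3$ periods the seller chooses an offer set for every segment. Given these sets, sales occur independently according to (1). She observes only the sales, and may never exceed a capacity.

Eliminating the no-purchase variable from the SBLP of [12] gives
$$R(T,c)=\max\Big\{T\sum_jp_jx_j:\ T\sum_jA_jx_j\le c,\ \ (x_j)_{j\in N_l}\in\mathcal P_l\ \ \forall l\Big\},$$
where
$$\mathcal P_l=\Big\{x:\ 0\le x_j\le a_j\Big(1-\sum_{i\in N_l}\kappa_ix_i\Big)\ \ \forall j\in N_l\Big\}.$$
The set $\mathcal P_l$ is closed under decreasing coordinates within the nonnegative orthant. It is the image of the unit cube under the projective map $s\mapsto\big(s_ja_j/(1+\sum_i\kappa_ia_is_i)\big)_j$, so it is the convex hull of the vectors $x(S)$. Hence $R(T,c)$ bounds the expected revenue of every policy, including those that know all the parameters. The *regret* of a policy is $R(T,c)$ minus its expected revenue.

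**Theorem 1.** *Under Assumptions 1 and 2, there is a policy that uses only sales data, never exceeds a capacity, and has regret at most*
$$C\,L\,\big[(d+m)\sqrt T+md^3\big]\log(LT).$$
*The constant $C$ depends only on $\Gamma$ and $K$. The bound holds for all capacities and any number of products.*

**Theorem 2.** *Let $T\ge d^2$. There is a family of instances with $L$ segments, $d+1$ products per segment, $\Gamma=2$, $K=1$ and nonbinding capacities, such that every policy has regret at least $Ld\sqrt T/1024$ on some member. This holds even if the policy knows the $a_j$ and observes all arrivals.*

For fixed $m$, $\Gamma\ge2$ and $K$, and for $T\ge d^4$, the bounds agree up to the factor $\log(LT)$. In Example 1 the regret per segment is then of order $\sqrt T$, up to this factor, although the market share and the spill rate cannot be identified. In Example 3 it is of order $|N|\sqrt T$.

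## 4 A Learning Policy for the GAM

The policy begins with a screening phase and then proceeds in rounds of two periods. In each round, bid prices determine the margins. Each segment then picks a revenue target and tests it.

Write $\ell=\log(LT)$. The letter $C$ denotes constants that depend only on $\Gamma$ and $K$ and may change from line to line. Appendix A.1 shows that we may assume
$$\|\phi_j\|\le K,\qquad \|\omega-\omega'\|\le\sqrt d\quad\text{for }\omega,\omega'\in\Omega, \tag{3}$$
and that $\omega^*$ belongs to a known finite set $\Omega_0\subset\Omega$ with $\log|\Omega_0|\le Cd\ell$. We may also assume that $\sqrt T\ge C\ell$ for any fixed $C$ and that screening ends before period $T$. Otherwise the bound of Theorem 1 exceeds $LT$, and the seller may offer nothing.

### 4.1 Screening

**Lemma 2.** *There is a procedure lasting $T_0\le C(d^3\ell+\sqrt T)$ periods that, with probability at least $1-1/(LT)$, returns one of the following:*

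*(i) a set $\Omega'\subset\Omega_0$ that contains $\omega^*$ and satisfies*
$$\sum_ja_j|\kappa_j(\omega)-\kappa_j|\le\tfrac12\qquad\text{for all }\omega\in\Omega'; \tag{4}$$

*(ii) a product $j_0$ with $\sum_{j\ne j_0}a_j\le C\ell/\sqrt T$.*

In case (ii) we discard the other products. A single product obeys (1) with coefficient $0$ and with $x_{j_0}(\{j_0\})$ in place of $a_{j_0}$. We use that representation, with a one-point set $\Omega'$. Thus (4) holds in both cases.

### 4.2 Testing a Revenue Target

Fix a segment and margins $q_j\le1$. Put $q_0=0$, $N^+=\{j:q_j>0\}$ and $Q=16\Gamma^2K$. The test takes a target $\beta\in[0,1]$, a distribution $\mu$ on $\Omega'$, and a rate $0<\eta\le1/(6Q)$. It uses two periods, with outcomes $J$ and $J'$, and earns the average margin $r=(q_J+q_{J'})/2\in[0,1]$. It returns a multiplier $M(\omega)>0$ for each $\omega\in\Omega'$.

If $\beta=0$, offer $N^+$ twice and put $M=1$. Otherwise define, for $j\in N^+$,
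$$t_j=q_j/\beta,\qquad S(\omega)=\{j\in N^+:\kappa_j(\omega)<t_j\},\qquad o_j=\mu\{\omega:j\in S(\omega)\},$$
$$D_j(\omega)=(1-o_j)\big(t_j-\kappa_j(\omega)\big)^++o_j\big(\kappa_j(\omega)-t_j\big)^+.$$
Write $E_\mu$ for the average over $\omega\sim\mu$, and let
$$\gamma=3Q\eta,\qquad \bar D_j=E_\mu D_j,\qquad h_j(\omega)=\frac{D_j(\omega)}{\bar D_j+\gamma K},\qquad h_0=0.$$
Let $\bar\omega$ and $\Sigma$ be the mean and covariance of $\mu$, and put
$$\varepsilon=3Q^2d\eta^2,\qquad \Sigma_\varepsilon=\Sigma+\varepsilon I,\qquad \operatorname{lev}(\omega)=(\omega-\bar\omega)^\top\Sigma_\varepsilon^{-1}(\omega-\bar\omega).$$

Draw $\omega'$ and $\omega''$ independently from $\mu$. Set $\zeta=\omega'-\omega''$, $S'=S(\omega')$ and $X=S(\omega'')\setminus S'$.

- **With probability $1-\gamma$,** offer $S'\cup X$ and then $S'$. Let $Z$ be the statistic of Lemma 1 with $f=q$ on $S'$, and put
$$G_1(\omega)=16\Gamma^2\,q_{J'}\,(\phi_J\cdot\zeta)\,h_J(\omega)\,\mathbf 1\{J\in X\},$$
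$$G_2(\omega)=16\Gamma^2\,\zeta^\top\Sigma_\varepsilon^{-1}(\omega-\bar\omega)\,Z(\omega).$$
- **With probability $\gamma$,** offer $N^+$ and then $S'$. Put $G_1(\omega)=Q\,q_{J'}h_J(\omega)$ and $G_2(\omega)=0$.

Finally, let $G=r-\beta+G_1+G_2$ and
$$M(\omega)=\Big(1+\eta G(\omega)+\tfrac12\eta^2G(\omega)^2\Big)e^{u(\omega)},\qquad u(\omega)=3Q^2\eta^2\big(1+\operatorname{lev}(\omega)\big).$$

The term $G_1$ credits each candidate $\omega$ with the revenue that our random choice of sets would lose if that candidate were right. The term $G_2$ has mean zero at the true parameter. Averaged over the candidates, it cancels the credit outcome by outcome, up to an error due to $\varepsilon$.

**Lemma 3.** *Suppose that $\omega^*\in\Omega'$ and that (4) holds.*

*(a) For every $\beta$, we have $E\,E_\mu M\le1+\eta(Er-\beta)+Cd\eta^2$.*

*(b) If $\beta$ is attainable, then $E\log M(\omega^*)\ge0$.*

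### 4.3 Choosing the Target

An *expert* is a pair $e=(b,\omega)$ with $\omega\in\Omega'$. The vector $b$ has a coordinate $b_0$ for revenue and a coordinate $b_i$ for each resource of the segment, all in $\{0,1/T,\dots,1\}$. At bid prices $z$, the margins are $q_j=p_j-z\cdot A_j$ and the expert proposes the target
$$y(e)=\Big(b_0-\sum_iz_ib_i\Big)^+.$$
All experts start with weight one. With $\alpha=1/\sqrt T$, each round has three steps.

1. Multiply each weight by $e^{\alpha y(e)}$, and let $\pi$ be the normalized weights.
2. Draw an expert from $\pi$, and let $\beta$ be its proposal. Put $P=\pi\{e:y(e)\ge\beta\}$. Let $\mu$ be the law of $\omega$ under $\pi$, conditioned on $y(e)\ge\beta$.
3. Run the test with rate $\eta=\alpha/(P+6Q\alpha)$. Multiply the weight of each $e=(b,\omega)$ with $y(e)\ge\beta$ by $M(\omega)$.

**Lemma 4.** *Suppose that $\omega^*\in\Omega'$ and that (4) holds. Let the bid prices in each of at most $T$ rounds be determined by the past and have coordinates in $[0,3]$. Then, for every fixed $x^*\in\mathcal P_l$,*
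$$\sum_tE\big[q^{(t)}\cdot x^*-r^{(t)}\big]\le C(d+m)\ell\sqrt T.$$

### 4.4 Bid Prices

Let $L_i$ be the number of segments that use resource $i$, and ignore resources with $L_i=0$. Then $\sum_iL_i\le Lm$. Take $T-T_0$ even, and define
$$c_i^0=L_i(T_0+\sqrt T+2),\qquad c_i'=\min\{(c_i-c_i^0)^+,\,TL_i\},\qquad \rho_i=2c_i'/T.$$
Before screening, delete every product that uses a resource with $c_i<c_i^0$. After screening, start from $z=0$. When a round consumes $U_i$ units of resource $i$, update
$$z_i\leftarrow\Big(z_i+\frac{U_i-\rho_i}{L_i\sqrt T}\Big)^+.$$

This completes the policy. Each segment has $(LT)^{O(d+m)}$ experts, so for fixed $d$ and $m$ the number of arithmetic operations is polynomial in $L$, $T$ and the number of products.

## 5 Conclusions and Future Research

Under our assumptions, a seller can approach the value of the SBLP at rate $\sqrt T$ without knowing her market size or estimating the attraction of each product. The worst-case cost of learning grows linearly with the number of unknown parameters in her model of spill. This quantifies the price of the flexibility that the GAM adds to the BAM.

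The policy takes time exponential in $d+m$, and it would be useful to attain the same regret in polynomial time. We have not determined the best dependence on $m$, $\Gamma$ or $K$, or whether the term $md^3$ is needed. Misspecified spill models and segments that must share an offer set are also open.

## A Appendix

### A.1 Normalization

By passing to the affine hull of $\Omega$, we may assume that it has an interior. If $\Omega$ is a point, we use $\Omega=[0,1]$ and $\phi_j=0$ instead. John's theorem [13] states that every origin-symmetric convex body in $\mathbb R^d$ has a linear image lying between the balls of radii $1$ and $\sqrt d$. Apply it to $\Omega-\Omega$. Since $|\phi_j\cdot(\omega-\omega')|\le K$ on $\Omega$, this gives (3).

We may assume $d\le T$, since otherwise Theorem 1 is trivial. Let $\Omega_0\subset\Omega$ be an $\varepsilon_0$-net with $\varepsilon_0=(LT)^{-2}$. It can be chosen with $\log|\Omega_0|\le Cd\ell$.

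Given the true instance, replace $\omega^*$ by a nearest point of $\Omega_0$ and $a$ by $a/(1+\Gamma K\varepsilon_0)$. The new sale probabilities $x'$ have the form (1) and satisfy
$$\frac{x_j(S)}{1+2\Gamma K\varepsilon_0}\le x_j'(S)\le x_j(S).$$
Assumption 1 holds for them with $\Gamma+1$, which we use in place of $\Gamma$ in the policy. The value $R(T,c)$ falls by at most $2\Gamma K\varepsilon_0LT$. The law of the whole history changes by at most $2\Gamma K\varepsilon_0LT$ in total variation, and revenue is at most $LT$. The two regrets therefore differ in the relevant direction by at most $C$. The analysis below uses only the form (1), the inequality $\sum_jx_j(S)\le1$, and the two assumptions.

### A.2 Proof of Lemma 1

By (1),
$$\frac{\tau(S)}{\tau(S\setminus X)}=1-\sum_{j\in X}\kappa_jx_j(S).$$
Since $f$ vanishes outside $S\setminus X$, we get $Ef(J)=Ef(J')\big(1-\sum_{j\in X}\kappa_jx_j(S)\big)$. The formula for $E\,Z(\omega)$ follows from the independence of $J$ and $J'$.

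If $J\in X$, then $f(J)=0$ and $|Z|\le\max\{1,K-1\}$. Otherwise $|Z|\le1$. ∎

### A.3 Proof of Lemma 2

Write $\delta=\omega^*-\omega$ and $\delta_j=\phi_j\cdot\delta$. Call $j$ *dominant* if $a_j>\frac23a(N)$. There is at most one such product. Each concentration statement below can be given failure probability at most $1/(10LT)$ by choosing the constants large enough.

**Step 1: products that are not dominant.** Repeat the following experiment $n_1=\lceil Cd^3\ell\rceil$ times. Draw a standard Gaussian $\xi\in\mathbb R^d$. Put each product in a set $F$ independently with probability $1/2$, and let
$$X=\{j\notin F:\phi_j\cdot\xi>0\}.$$
Perform the comparison of Lemma 1 twice, with $S=N$ and $f=\mathbf 1_F$, obtaining $Z^1$ and $Z^2$. Keep $\omega\in\Omega_0$ if the average of $Z^1(\omega)Z^2(\omega)$ over the experiments is at most $c_1/d$, where $c_1>0$ is a small constant.

Let $Y=a(F)\sum_{j\in X}a_j\delta_j$. Lemma 1 gives $E[Z^1Z^2]\ge\Gamma^{-4}EY^2$, and $E[Z^1Z^2]=0$ at $\omega^*$. For $\phi_j\neq0$,
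$$E\big[(\xi\cdot\delta)\mathbf 1\{\phi_j\cdot\xi>0\}\big]=\frac{\delta_j}{\sqrt{2\pi}\,\|\phi_j\|},\qquad E\big[a(F)\mathbf 1\{j\notin F\}\big]=\frac{a(N)-a_j}4.$$
With $I(\omega)=\sum_ja_j(a(N)-a_j)\delta_j^2$, it follows that $E[(\xi\cdot\delta)Y]\ge I(\omega)/(11K)$. Since $E(\xi\cdot\delta)^2\le d$, the Cauchy–Schwarz inequality gives
$$E[Z^1Z^2]\ge\frac{I(\omega)^2}{121K^2\Gamma^4d}.$$

By Hoeffding's inequality and a union bound over $\Omega_0$, all the averages are within $c_1/d$ of their means. Hence $\omega^*$ is kept. If $c_1$ is small enough, every survivor has $I(\omega)\le1/48$. Summing over the products that are not dominant,
$$\Big(\sum a_j|\delta_j|\Big)^2\le a(N)\sum a_j\delta_j^2\le3I(\omega)\le\frac1{16}. \tag{5}$$

**Step 2: a dominant product.** Let $n_2=\lceil\sqrt T\rceil$. Offer $N$ for $n_2$ periods, and let $j_0$ be a best seller. If a dominant product has $a_j>1/(4K)$, its expected lead over all other products combined is at least $n_2/(8K\Gamma)$. By Hoeffding's inequality it is then $j_0$. If instead $a_j\le1/(4K)$, then $a_j|\delta_j|\le1/4$ automatically.

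Offer $N$ for another $n_2$ periods. Let $n_0$ count the sales of $j_0$ and $n'$ the other sales. Put $\nu=\sum_{j\ne j_0}x_j(N)$, and let $C_2$ be a large constant.

If $n'\le C_2\ell$, return $j_0$. The Chernoff bound gives $\nu\le2C_2\ell/n_2$. Since $\sum_{j\ne j_0}a_j\le\Gamma\nu$, this is case (ii).

If $n'>C_2\ell$, the Chernoff bound gives $\nu n_2\ge C_2\ell/2$. Offer $N\setminus\{j_0\}$ for $n_2$ periods, and let $n''$ be the number of sales. Keep a survivor of Step 1 only if
$$\Big|\frac{n'}{n''}-1+\kappa_{j_0}(\omega)\frac{n_0}{n_2}\Big|\le\frac1{8\Gamma}.$$
The means of $n'$ and $n''$ are both at least $C_2\ell/2$, and their ratio is $1-\kappa_{j_0}x_{j_0}(N)$. For large $C_2$, Chernoff and Hoeffding bounds therefore put the expression inside the absolute value within $1/(8\Gamma)$ of $-\delta_{j_0}x_{j_0}(N)$, for all $\omega$ at once. So $\omega^*$ is kept, and every survivor has $a_{j_0}|\delta_{j_0}|\le1/4$. Together with (5), this gives (4).

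If $n''=0$ or no candidate survives, return an arbitrary point of $\Omega_0$. This happens only on the failure event. Pad the procedure with empty offer sets to a common length $T_0$. ∎

### A.4 Proof of Lemma 3

The case $\beta=0$ is immediate, so let $\beta>0$. Sums over $j$ range over $N^+$.

**Preliminary bounds.** If $t_j>K$, then $o_j=1$ and $D_j=0$. Otherwise $0\le D_j\le K$. Hence
$$h_j\le1/\gamma,\qquad E_\mu h_j\le1,\qquad E_\mu D_j^2\le K\bar D_j.$$
The event $j\in X$ means that $\kappa_j(\omega'')<t_j\le\kappa_j(\omega')$. On this event $0\le\phi_j\cdot\zeta\le K$, and
$$\phi_j\cdot\zeta=(\kappa_j(\omega')-t_j)+(t_j-\kappa_j(\omega'')).$$
Taking expectations gives
$$E\big[(\phi_j\cdot\zeta)\mathbf 1\{j\in X\}\big]=\bar D_j. \tag{6}$$

In both branches $0\le G_1\le Q/\gamma$. Also $E\zeta\zeta^\top=2\Sigma$ and $|Z|\le K$. Therefore, for every $\omega$,
$$0\le\eta G_1(\omega)\le\tfrac13,\qquad EG_2(\omega)^2\le2Q^2\operatorname{lev}(\omega). \tag{7}$$
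Finally, $E_\mu\operatorname{lev}\le d$, while (3) gives $\operatorname{lev}\le d/\varepsilon$. In particular $u\le2$.

**Part (a).** In the first branch put $V=q_{J'}\mathbf 1\{J\in X\}\phi_J$. Then $\|V\|\le K$ and
$$Z(\omega)=Z(\bar\omega)-(\omega-\bar\omega)\cdot V.$$
For every outcome, $E_\mu G_1\le16\Gamma^2\,\zeta\cdot V$ and
$$E_\mu G_2=-16\Gamma^2\zeta^\top\Sigma_\varepsilon^{-1}\Sigma V=-16\Gamma^2\,\zeta\cdot V+16\Gamma^2\varepsilon\,\zeta^\top\Sigma_\varepsilon^{-1}V.$$
We have $E\,\zeta^\top\Sigma_\varepsilon^{-1}\zeta\le2d$ and $V^\top\Sigma_\varepsilon^{-1}V\le K^2/\varepsilon$. So the last term has expectation at most $Q\sqrt{2d\varepsilon}$. In the second branch, $E_\mu G_1\le Q$ and $G_2=0$. Consequently
$$E\,E_\mu G\le Er-\beta+Q\sqrt{2d\varepsilon}+\gamma Q\le Er-\beta+Cd\eta. \tag{8}$$

Next we use $x_j(S)\le a_j$, the bound $\phi_j\cdot\zeta\le K$ and (6):
$$E\,E_\mu G_1^2\le(16\Gamma^2)^2\sum_ja_j\,\big(K\bar D_j+\gamma K^2\big)\frac{K\bar D_j}{(\bar D_j+\gamma K)^2}\le Q^2a(N)\le Q^2\Gamma.$$
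Since $G^2\le3(1+G_1^2+G_2^2)$, this and (7) give $E\,E_\mu G^2\le Cd$.

The bounds (7) also give $\eta^2EG(\omega)^2\le3$ for each $\omega$. Thus $\Psi=1+\eta G+\eta^2G^2/2$ satisfies $E\Psi\le5$. As $e^u\le1+4u$ on $[0,2]$, we obtain $EM\le E\Psi+20u$. Average over $\mu$, and use (8) and $E_\mu u\le Cd\eta^2$. This proves (a).

**Part (b).** Let $S^*=S(\omega^*)$. For any $S\subset N^+$, identity (2) and attainability give
$$\beta-R(S)\le\beta\sum_{j\in S\triangle S^*}a_j|t_j-\kappa_j|.$$
Each of the sets $S'$ and $S'\cup X$ omits $j$ with probability at most $1-o_j$ and contains it with probability at most $2o_j$. In the second branch the shortfall is at most one. Writing $D^*=\sum_ja_jD_j(\omega^*)$, we get
$$\beta-Er\le\gamma+2\beta D^*. \tag{9}$$

By (4) and attainability, every draw $\omega'$ satisfies
$$\sum_{j\in S'}a_jq_j\ge\sum_ja_j\big(q_j-\beta\kappa_j(\omega')\big)^+\ge\beta-\frac\beta2.$$
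Therefore $R(S')\ge\beta/(2\Gamma)$. An offered product $j$ sells with probability at least $a_j/\Gamma$. Using (6) and $\gamma\le1/2$,
$$EG_1(\omega^*)\ge16\Gamma^2\,\frac{\beta}{2\Gamma}\sum_j\frac{a_j}{\Gamma}\,h_j(\omega^*)\big((1-\gamma)\bar D_j+\gamma K\big)\ge4\beta D^*. \tag{10}$$
Applying Lemma 1 conditionally on $(\omega',\omega'')$ gives $EG_2(\omega^*)=0$.

For all real $s$, we have $(1+s+s^2/2)(1-s+s^2/2)\ge1$, and hence
$$\log(1+s+s^2/2)\ge s-s^2/2.$$
By (7), $\frac32\eta^2G_1^2\le\frac12\eta G_1$. Evaluating at $\omega^*$, we conclude that
$$E\log M\ge u-\tfrac32\eta^2-3Q^2\eta^2\operatorname{lev}+\eta\Big(Er-\beta+\tfrac12EG_1\Big).$$
By (9) and (10), the last parenthesis is at least $-\gamma$. So $E\log M\ge\big(3Q^2-\tfrac32-3Q\big)\eta^2\ge0$. ∎

### A.5 Proof of Lemma 4

**A good expert.** Form $b^*$ by rounding $p\cdot x^*$ down to the grid and each $\sum_jA_{ij}x_j^*$ up to the grid. These quantities lie in $[0,1]$. For $e^*=(b^*,\omega^*)$, every round satisfies
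$$q\cdot x^*-\frac{1+3m}T\le y(e^*)\le(q\cdot x^*)^+. \tag{11}$$

Every $\beta\in[0,y(e^*)]$ is attainable. This is clear for $\beta=0$. For $\beta>0$, let $\tau^*=1-\kappa\cdot x^*$, which is positive because $x^*\in\mathcal P_l$. Then
$$0\le q\cdot x^*-\beta=\sum_jx_j^*(q_j-\beta\kappa_j)-\beta\tau^*\le\tau^*\Big[\sum_ja_j(q_j-\beta\kappa_j)^+-\beta\Big].$$
By Lemma 3(b), the logarithm of the weight of $e^*$ grows in each round by at least $\alpha y(e^*)$ in conditional expectation.

**The total weight.** Condition on the past and put $\gamma_0=6Q\alpha$. In step 1 the logarithm of the total weight grows by
$$-\log E_\pi e^{-\alpha y}\le\alpha E_\pi y=\alpha E\beta.$$
In step 3 it grows by $\log\big(1+P(E_\mu M-1)\big)$. Given $\beta$, Lemma 3(a) bounds the expectation of this quantity by
$$P\eta\big(E[r\mid\beta]-\beta\big)+CdP\eta^2\le\alpha\big(E[r\mid\beta]-\beta\big)+\frac{\alpha\gamma_0+Cd\alpha^2}{P+\gamma_0}.$$

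The variable $P$ is the upper tail probability of a draw from its own distribution. Hence $\Pr(P\le s)\le s$, and
$$E\frac1{P+\gamma_0}\le\log(1+1/\gamma_0)\le C\ell.$$
The expected growth in a round is therefore at most $\alpha Er+Cd\alpha^2\ell$.

The weight of $e^*$ never exceeds the total weight, whose initial logarithm is at most $C(d+m)\ell$. It follows that
$$\sum_tE\big[y^{(t)}(e^*)-r^{(t)}\big]\le\frac{C(d+m)\ell}\alpha+Cd\alpha\ell T.$$
Substitute $\alpha=1/\sqrt T$ and use (11). ∎

### A.6 Proof of Theorem 1

**Feasibility.** After screening, only products with positive margins are offered. No product that uses resource $i$ is offered while $z_i\ge1$. Since $U_i\le2L_i$, we always have $z_i\le1+2/\sqrt T\le3$.

Let $H=(T-T_0)/2$ be the number of rounds. Summing the updates shows that the rounds consume at most
$$H\rho_i+L_i\sqrt T\,(1+2/\sqrt T)\le c_i'+L_i(\sqrt T+2)$$
units of resource $i$. Screening consumes at most $L_iT_0$. The total is at most $c_i$ when $c_i\ge c_i^0$, and the other resources are never used. This argument holds on every sample path.

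**The benchmark.** Screening succeeds in all segments with probability at least $1-1/T$, so failure contributes at most $L$ to the regret. Condition on any successful outcome of screening. Let $x^*$ solve the SBLP with capacities $c'$ and the remaining products.

Starting from a solution for $c$, we can free $c_i^0$ units of resource $i$, or all of its use if that is smaller, by cancelling sales worth at most $c_i^0$. The cap $TL_i$ is never restrictive. Case (ii) of Lemma 2 costs at most $C\ell\sqrt T$ per segment, because $x_j\le a_j$ on $\mathcal P_l$. Therefore
$$T\,p\cdot x^*\ge R(T,c)-\sum_ic_i^0-CL\ell\sqrt T. \tag{12}$$

**Revenue.** The revenue in a round is $2\sum_lr_l+z\cdot U$. Also $2\sum_jA_jx_j^*\le\rho$. Applying Lemma 4 to each segment, the expected revenue of the rounds is at least
$$2H\,p\cdot x^*-E\sum_tz^{(t)}\cdot(\rho-U^{(t)})-CL(d+m)\ell\sqrt T.$$

Since $|U_i-\rho_i|\le2L_i$, the update gives
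$$\big(z_i^{(t+1)}\big)^2\le\big(z_i^{(t)}\big)^2-\frac{2z_i^{(t)}(\rho_i-U_i^{(t)})}{L_i\sqrt T}+\frac4T.$$
Summing over at most $T/2$ rounds yields $\sum_tz_i^{(t)}(\rho_i-U_i^{(t)})\le L_i\sqrt T$.

Finally, $2H\,p\cdot x^*\ge T\,p\cdot x^*-LT_0$. Combining these bounds with (12) and $\sum_iL_i\le Lm$, the regret is at most
$$CL\big[(d+m)\ell\sqrt T+mT_0\big].$$
The theorem follows from $T_0\le C(d^3\ell+\sqrt T)$. ∎

### A.7 Proof of Theorem 2

We use a hypercube argument of the kind familiar from linear bandits [11]. Let $\epsilon=d/(4\sqrt T)\le1/4$ and $\lambda=1$. Each segment has an anchor product with fare $1$, $a=1/4$ and $\kappa=0$. It also has $d$ products with
$$p_j=\frac18,\qquad a_j=\frac1{4d},\qquad \kappa_j=\frac12+\sigma_j\epsilon,$$
where the signs $\sigma_j$ are independent and uniform.

This is a GAM with $v=a$, $w_j=(1-\kappa_j)a_j$ and $v_0=1-w(N)\ge1/2$. The assumptions hold with $\Gamma=2$, $K=1$ and $\Omega=[0,1]^d$.

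**The cost of a mistake.** Let $R^*$ be the optimal revenue per period in a segment. Identity (2) with $\beta=1/4$ shows that
$$\frac14\le R^*\le\frac14+\frac\epsilon{16}.$$
Hence $p_j-R^*\kappa_j$ is at least $\epsilon/8$ when $\sigma_j=-1$, and at most $-\epsilon/4$ when $\sigma_j=1$. With $\beta=R^*$, identity (2) gives
$$R^*-R(S)=\tau(S)\Big[\sum_ja_j(p_j-R^*\kappa_j)^+-\sum_{j\in S}a_j(p_j-R^*\kappa_j)\Big].$$
So each of the $d$ products that is wrongly opened or closed costs at least $\epsilon/(64d)$ in that period.

**The probability of a mistake.** Flipping one sign multiplies all the sale probabilities in its segment by a common factor within $\epsilon/(2d)$ of one. The probability of no sale is at least $1/2$. The chi-square divergence per period is therefore at most $\epsilon^2/(4d^2)$.

The Kullback–Leibler divergence between the two laws of the whole history is then at most $T\epsilon^2/(4d^2)=1/64$. By Pinsker's inequality, their total variation distance is below $1/2$. Averaged over the signs, each product is thus misclassified in each period with probability at least $1/4$. The average regret is at least
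$$LTd\cdot\frac14\cdot\frac{\epsilon}{64d}=\frac{Ld\sqrt T}{1024}.\qquad ∎$$
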